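# The Reliable Capacity Region of Pilot-Free Client Scheduling over Band-Limited Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), a server can avoid pilots by predicting each channel from the samples left by earlier uploads. The schedule then determines what can be predicted, and the predictions determine what can be scheduled. This article characterizes the upload rates that such a system can sustain with a vanishing rate of failed uploads. We consider any finite number of independent Rayleigh links. Each has a Doppler spectrum that fills an interval, and is observed without noise but only when scheduled. We prove that the achievable region equals that of a deterministic, infinite-dimensional control problem, in which samples spread along the time axis like a sandpile whose height is capped at the Doppler bandwidth. Sampling from the Gaussian process posterior attains the whole region. For statistically identical clients with one channel each and arbitrary dataset sizes, the optimum reduces to a one-dimensional maximization. It shows that storing channel knowledge by oversampling can strictly increase throughput. We also prove that this storage leaks: a linear program that counts samples is exact for two links, but not for a network of three heterogeneous clients.

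## I. Introduction

Federated learning trains a model on data that remain with the clients. Over a wireless network, the parameter server (PS) has few resource blocks (RBs), and an upload succeeds only if its channel is strong enough. Client scheduling therefore affects how fast the model is trained [1], [2]. With perfect channel state information (CSI), the achievable upload rates form a well-understood polytope [3]. The pilots needed to obtain that CSI grow with the number of links.

Several works reduce this cost. In [4], channel probing is designed jointly with scheduling, and in [5] the scheduler accounts for the quality of its channel predictions. When a channel is observed only by using it, the problem becomes a restless bandit. For identical, positively correlated two-state Markov channels, a myopic policy maximizes the sum throughput [6]. Inner and outer bounds on the capacity region of such Markov networks are given in [7]. For correlated Rayleigh fading, Wadu, Samarakoon and Bennis [1] replace pilots by Gaussian process regression (GPR) on past uploads, and reward the scheduler for sampling uncertain links. In their simulations this works well until the RBs outnumber the clients and become under-sampled. How well any such scheduler can perform is left open.

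A process with a limited Doppler bandwidth is perfectly predictable from its complete noiseless past. This property governs high-SNR capacity [8], [9], whereas a fixed noise level forces linear regret in the corresponding bandit problem [10]. Classical theorems identify the bandwidth as the critical sampling density for a signal on the whole time axis [11], [12]. An overloaded network cannot sample every link that often. It has to pick links up and drop them again, so its capacity depends on how channel knowledge builds up and runs out.

The main contribution of this work is the exact set of upload rates achievable without pilots and with vanishing outage rate. We assume independent Rayleigh links, interval Doppler spectra and noiseless samples, and we allow all adaptive schedulers.

1. We show that a potential computed from the sampling pattern decides when a channel is predictable (Theorem 1).
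2. We characterize the capacity region through this potential and give a scheduler that attains it (Theorem 2). The region depends on each spectrum only through its bandwidth.
3. We evaluate the region for any two links, and for any number of statistically identical clients with one channel each (Theorem 3).
4. We show that counting samples does not give the region in general (Theorem 4).

The analytic tools have a long history. Passing between zeros of band-limited functions and subharmonic envelopes is a method of Beurling–Malliavin theory [12], [13]. Spreading a measure under a ceiling is known as partial balayage [14], and is related to constrained equilibrium measures [15]. Its reading as a sandpile comes from [16], [17]. Acting on a posterior sample is Thompson's idea [18]. To our knowledge, the resulting capacity theorems are new.

Section II gives the model. Section III derives the capacity region and the scheduling policy, Section IV evaluates the region, and Section V concludes. Proofs are collected in the Appendix.

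## II. System Model and Problem Formulation

### A. Scheduling, RB allocation, and computation constraints

Consider $K$ clients with dataset sizes $D_k$, total size $D=\sum_kD_k$, and $B$ RBs. Let $\mathcal E$ be a finite set of links, and let $k(e)$ be the client of link $e$.

At the start of slot $t$, the PS learns a computing state $\omega(t)$. These states take finitely many values, are i.i.d., and are independent of the channels. The PS then schedules a set $S(t)\in\mathcal A(\omega(t))$ of links. Each family $\mathcal A(\omega)$ is nonempty and closed under taking subsets. Every singleton belongs to $\mathcal A(\omega(t))$ with positive probability.

In [1], a link is a pair $(k,b)$, and $\mathcal A(\omega)$ consists of the matchings between RBs and clients that meet the computation deadline. If fading is flat across RBs, a link is a client, and any set of at most $B$ ready clients may be scheduled.

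### B. Channel model and GPR-based prediction

The channels $h_e(t)$ are independent, stationary, circularly symmetric Gaussian processes of unit variance, with

$$\mathbb E\big[h_e(t)\overline{h_e(0)}\big]=\int_{-d_e/2}^{d_e/2}\exp(2\pi i\xi t)f_e(\xi)\,d\xi .\tag{1}$$

Here $d_e\in(0,1)$ is the Doppler bandwidth in cycles per slot. We assume that $f_e$ is bounded away from zero on every compact subinterval of $(-d_e/2,d_e/2)$. The Clarke–Jakes and flat spectra qualify.

Link $e$ is *good* in slot $t$ if $|h_e(t)|^2\ge\gamma_e$, where $\gamma_e>0$. This has probability $g_e=\exp(-\gamma_e)$. Scheduling a good link gives a successful upload, and scheduling any other link gives an *outage*. In both cases the PS observes $h_e(t)$ afterwards. It receives no other CSI.

A *scheduler* chooses $S(t)$ from the earlier observations, the computing states so far, and independent randomness. Suppose that link $e$ has been sampled at the times $\Lambda$. Every choice depends only on information already available, so the channels remain independent given the history, with their usual GPR posteriors. The posterior variance of $h_e(t)$ is

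$$V_e(t|\Lambda)=\min_{(c_\lambda)}\int\Big|\exp(2\pi i\xi t)-\sum_{\lambda\in\Lambda}c_\lambda\exp(2\pi i\xi\lambda)\Big|^2f_e(\xi)\,d\xi .\tag{2}$$

### C. Reliable capacity region

In [1], an RB is allocated only if its predicted SINR meets the target. We ask that the true channel meet the target, up to a vanishing rate of exceptions. A vector $\bar r\ge0$ is *achievable* if, for every $\delta>0$, some horizon $T$ and some scheduler satisfy

$$\frac{\mathbb E[\text{successes on }e]}{T}\ge\bar r_e-\delta\quad\forall e,\qquad\frac{\mathbb E[\text{outages}]}{T}\le\delta .\tag{3}$$

The achievable vectors form a compact set $\mathcal C$, the *reliable capacity region*. Apart from its exploration bonus, the scheduling objective derived in [1] is a monotone function of the data-weighted participation

$$\sum_{e}\frac{D_{k(e)}}{D}\,\bar r_e .\tag{4}$$

The best reliable schedule thus maximizes (4) over $\mathcal C$. We do not use the convergence bound of [1].

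For comparison, a *rule* is a randomized map from $\omega$ and the set of good links to a member of $\mathcal A(\omega)$ that contains only good links. Its *rate vector* lists the probability that each link is scheduled. The rate vectors form the perfect-CSI polytope $\mathcal P$. Lowering a coordinate toward zero preserves membership in $\mathcal P$.

## III. Optimal Client Scheduling and RB Allocation via Potential Theory

### A. The prediction potential

A *sampling density* is a bounded, compactly supported, measurable function $p\ge0$ on $\mathbb R$. The Riesz measure of a subharmonic function $v$ is $\Delta v/2\pi$. For $d>0$, let $\mathcal V(p,d)$ consist of the subharmonic functions on $\mathbb C$ that satisfy $v(z)\le\pi d|\operatorname{Im}z|$ and whose Riesz measure dominates the measure $p(y)\,dy$ on $\mathbb R$. The *prediction potential* is

$$u[p;d](z)=d|\operatorname{Im}z|-\frac1\pi\sup_{v\in\mathcal V(p,d)}v(z).\tag{5}$$

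Directly from the definition, $u[p;d]$ is nonnegative and increases with $p$. Also, for $c>0$,

$$u[cp;cd]=c\,u[p;d],\qquad u[p+p';d+d']\le u[p;d]+u[p';d'].\tag{6}$$

Translating or dilating $p$ moves the set where $u>0$ in the same way.

**Lemma 1.** *The function $u=u[p;d]$ is continuous and tends to zero at infinity. Put $\Omega=\{x\in\mathbb R:u(x)>0\}$. There is a density $\rho$ with $0\le\rho\le d$, $\int\rho=\int p$, and $\rho=d$ almost everywhere on $\Omega$, such that*

$$u(z)=\frac1\pi\int\log|z-y|\,\big(\rho(y)-p(y)\big)\,dy .\tag{7}$$

*In particular,*

$$d\,|\Omega|\le\int p .\tag{8}$$

*Proof:* See Appendix A.

One can picture $p$ as sand poured on the time axis. Sand above height $d$ spreads until the pile has the shape $\rho$, and the pile is full on $\Omega$. Some sand lands outside $\Omega$, where it does not fill the pile.

### B. Predictability under arbitrary sampling

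**Theorem 1.** *Fix a link as in Section II-B, with bandwidth $d$.*

*(a) Let $\Lambda_n\subset\mathbb Z$ be finite sets such that $n^{-1}\sum_{\lambda\in\Lambda_n}\delta_{\lambda/n}$ converges weakly to a measure dominating $p(y)\,dy$. If $t_n/n\to x$, then*

$$\limsup_{n\to\infty}\frac1n\log V(t_n|\Lambda_n)\le-2\pi\,u[p;d](x).$$

*(b) For every $d'\in(0,d)$ and integer $L\ge1$, there is $c>0$ with the following property. Let $\Lambda$ be a finite set of integers smaller than $t$, and let $p$ be a sampling density with*

$$\sup_y\Big|\#\big(\Lambda\cap(-\infty,y]\big)-\int_{-\infty}^yp\Big|\le L .$$

*If $u[p;d'](x)=0$ for some real $x$ with $|x-t|\le L$, then $V(t|\Lambda)\ge c$.*

*Proof:* See Appendix B.

The constant in (b) does not depend on the number of samples or the length of the history. The converse below can therefore handle schedulers that operate on many time scales at once.

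### C. Capacity region and scheduling policy

A *plan* is a step function $r:[0,1]\to\mathcal P$ with finitely many steps. It specifies the rule to be used at each point of the rescaled horizon. For $\varepsilon>0$, define the *predictable set* of link $e$ by

$$\Pi_e=\Big\{x\in[0,1]:\ u\big[(r_e+\varepsilon)\mathbf 1_{[0,x]};\,d_e\big](x)>0\Big\}.\tag{9}$$

Only samples taken before $x$ enter (9). The set is measurable, since the potential is monotone in the cutoff and continuous in its argument. The plan is *$\varepsilon$-reliable* if

$$\int_{[0,1]\setminus\Pi_e}r_e(x)\,dx\le\varepsilon\qquad\forall e.\tag{10}$$

Put $a=|\mathcal E|^{-1}\prod_e(1-g_e)\cdot\min_e\Pr\big(\{e\}\in\mathcal A(\omega)\big)$, which is positive.

**Algorithm 1: Scheduling from posterior samples**

*Input:* a plan $r$, a number $\varepsilon\in(0,a]$, and a horizon $T$. For $t=0,\dots,T-1$:

1. For each link, draw $\tilde h_e(t)$ independently from the GPR posterior of $h_e(t)$.
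2. Apply a rule with rate vector $r(t/T)$, treating the drawn values as the true channels.
3. If no drawn channel is good, then with probability $\varepsilon/a$ pick a uniformly random link, and schedule it if it is admissible.
4. Observe the scheduled channels and update their posteriors.

**Theorem 2.** *In the model of Section II, a vector $\bar r\ge0$ belongs to $\mathcal C$ if and only if, for every $\varepsilon>0$, there is an $\varepsilon$-reliable plan with*

$$\int_0^1r_e(x)\,dx\ge\bar r_e-\varepsilon\qquad\forall e.$$

*Run on an $\varepsilon$-reliable plan, Algorithm 1 has success rates at least $\int r_e-\varepsilon-o(1)$ and outage rate at most $(|\mathcal E|+1/a)\varepsilon+o(1)$ as $T\to\infty$. The region $\mathcal C$ is convex.*

*Proof:* See Appendix C.

### D. Observation noise and complexity

Theorem 2 also describes the limit of vanishing Gaussian observation noise. The converse still applies, because a scheduler with exact samples can add the noise itself. For achievability, fix $T$ and use the noisy posterior in Algorithm 1. Covariance matrices of distinct samples are nonsingular. Hence, for each of the finitely many sampling patterns, the posterior converges to a nondegenerate Gaussian as the noise vanishes. The probability of each schedule given the channels converges as well, and so do both expectations in (3).

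We make no claim for a fixed noise level or a fixed positive outage rate. For a general network, Theorem 2 is a variational characterization, and we do not give an efficient algorithm for finding the best plan.

## IV. Evaluation of the Capacity Region

### A. The counting bound

By (8), each slot in which a link is predictable costs at least $d_e$ samples. This suggests a linear program. Choose a distribution $(\theta_F)$ on the sets $F\subseteq\mathcal E$ of tracked links, and vectors $r^F\in\mathcal P$ supported on $F$, subject to

$$\sum_F\theta_F\,r^F_e\ \ge\ d_e\sum_{F\ni e}\theta_F\qquad\forall e.\tag{11}$$

Let $\mathcal O$ be the polytope of nonnegative vectors dominated by some such $\sum_F\theta_Fr^F$.

We call the clients *identical* when the following hold. Each has one link, with common values of $d$ and $g$. They are ready independently with a common probability, and any set of at most $B$ ready clients may be scheduled. Let $q$ be the probability that a client is ready and good. Define

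$$\varphi(m)=\mathbb E\min\{B,\mathrm{Binomial}(m,q)\}$$

for integers $m\ge0$, and extend it by linear interpolation.

**Theorem 3.** *Always $\mathcal C\subseteq\mathcal O$. Equality holds for two links and for identical clients. For identical clients and weights $w_1\ge\dots\ge w_K\ge w_{K+1}=0$,*

$$\max_{r\in\mathcal C}\sum_kw_kr_k=\max_{\substack{0\le m\le K\\ \varphi(m)\ge dm}}\ \sum_{j=1}^K(w_j-w_{j+1})\min\big\{\varphi(j\wedge m),\ \varphi(m)-d(m-j)_+\big\},\tag{12}$$

*where $m$ is real and $j\wedge m=\min\{j,m\}$.*

*Proof:* See Appendix D.

### B. Impact of dataset sizes and the number of clients

Taking $w_k=D_k/D$ solves (4) for identical clients with arbitrary dataset sizes. The optimal plan always tracks the $\lfloor m\rfloor$ largest clients, and tracks the next one for a fraction $m-\lfloor m\rfloor$ of the time.

With equal weights, the sum capacity is $\varphi(K\wedge m^\star)$, where $m^\star\le B/d$ is the largest solution of $\varphi(m)=dm$. Multiuser diversity therefore stops growing at $m^\star$ clients. In the matching model of [1], (11) similarly limits the average number of tracked links to $\min\{K,B\}/\min_ed_e$. This is consistent with the under-sampling observed there.

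As an example, let $B=1$, $q=1/2$, $d=2/5$ and $K\ge2$.

| Scheduler | Sum rate |
|---|---|
| Best time-sharing of rules that schedule each link they use at rate at least $d$ | $1/2$ |
| Best reliable pilot-free scheduler | $2/3$ |
| Perfect CSI | $1-2^{-K}$ |

The optimal plan serves client 1 alone, at rate $0.5$, for one third of the time. For the rest, it serves client 2 at rate $0.4$ and client 1 at rate $0.35$. Client 1 is then sampled below its Doppler bandwidth, and stays predictable because of the surplus stored earlier.

### C. Impact of heterogeneous channels

The counting bound treats storage as lossless. In the plans above, only permanently tracked links store knowledge, and the loss can be made negligible. It cannot always be avoided.

**Theorem 4.** *Let $B=1$, and let three clients be always ready, with*

$$g=\Big(\frac12,\frac34,\frac12\Big),\qquad d=\Big(\frac7{16},\frac{19}{32},\frac3{16}\Big),\qquad D_1:D_2:D_3=3:2:1 .$$

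*The maximum of (4) over $\mathcal O$ is $5/16$. Its maximum over $\mathcal C$ is strictly smaller.*

*Proof:* See Appendix E.

## V. Conclusion

We characterized the upload rates that pilot-free scheduling can sustain with vanishing outage rate, for independent Rayleigh links with interval Doppler spectra and noiseless samples. A deterministic potential governs predictability, and posterior sampling attains the resulting region. Oversampling stores channel knowledge, which can raise throughput, but the storage is lossy in general. Fixed noise levels, positive outage rates, and efficient optimization for heterogeneous networks remain open.

## Appendix

We use the standard facts on subharmonic functions in [19]: Poisson modification, gluing, upper envelopes, the Riesz decomposition, and the Poisson–Jensen formula. Write $P_s(x)=s/\big(\pi(x^2+s^2)\big)$ for the Poisson kernel.

### A. Proof of Lemma 1

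Let $U(z)=\int\log|z-y|\,p(y)\,dy$ and $Q(z)=\pi d|\operatorname{Im}z|-U(z)$. Both are continuous. A function $v$ belongs to $\mathcal V(p,d)$ exactly when $w=v-U$ is subharmonic and $w\le Q$.

Choose $s>0$ so large that $P_s*p\le d$, and put

$$w_0(x+iy)=\pi d|y|-U\big(x+i(|y|+s)\big).$$

Its Riesz measure has density $d-P_s*p\ge0$ on $\mathbb R$. Moreover $w_0\le Q$, and $Q-w_0\to0$ at infinity.

Let $W$ be the supremum of all subharmonic $w\le Q$. Its upper semicontinuous regularization is subharmonic and at most $Q$, so $W$ itself is subharmonic. Thus $\pi u=Q-W$ lies between $0$ and $Q-w_0$. Poisson modification shows that $W$ is harmonic off $\mathbb R$, where $Q$ is harmonic. It also shows that $W$ is harmonic on the open set $\{W<Q\}$.

Next we bound the Riesz measure of $W$. In any disc, let $H$ be the Poisson integral of the boundary values of $W-\pi d|\operatorname{Im}z|$. These values are at most $-U$, which is superharmonic, so $H\le-U$. Hence $H+\pi d|\operatorname{Im}z|$ is subharmonic in the disc and at most $Q$, and its upper boundary limits are at most $W$. By gluing and the maximality of $W$, it is at most $W$ inside the disc.

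It follows that $W-\pi d|\operatorname{Im}z|$ dominates its circle means, and so has a nonpositive Laplacian. The Riesz measure of $W$ is therefore $(d-\rho)\,dy$ with $0\le\rho\le d$, and $\rho=d$ almost everywhere on $\Omega$. Consequently $u$ is continuous, and $\Delta u$ is the measure $2(\rho-p)\,dy$.

By Jensen's formula, the mean of $u$ on $|z|=R$ is

$$u(0)+\frac1\pi\int_0^R\Big(\int_{-s}^s(\rho-p)\Big)\frac{ds}s .$$

This stays bounded, and the inner integral is eventually nondecreasing in $s$. Hence $\int\rho=\int p$ and $\int\rho(y)\log(1+|y|)\,dy<\infty$. The two sides of (7) now differ by an entire harmonic function of logarithmic growth, which is a constant. The circle means of both sides tend to zero, so the constant is zero. ∎

Since $u$ is bounded and harmonic off $\mathbb R$, we also have, for $s>0$,

$$u(x+is)=(P_s*u)(x),\qquad\partial_su(x+is)=\big(P_s*(\rho-p)\big)(x).\tag{13}$$

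### B. Proof of Theorem 1

**Part (a).** Write $V_n=V(t_n|\Lambda_n)$, which we may assume positive. Let $E_n(\xi)$ be the optimal error function in (2), and set

$$F_n(z)=V_n^{-1/2}\int\exp(2\pi i\xi z)\,\overline{E_n(\xi)}\,f(\xi)\,d\xi .$$

By orthogonality, $F_n$ vanishes on $\Lambda_n$ and $F_n(t_n)=V_n^{1/2}$. By Cauchy–Schwarz, $|F_n(z)|\le\exp(\pi d|\operatorname{Im}z|)$. Thus $v_n(z)=n^{-1}\log|F_n(nz)|$ is subharmonic and at most $\pi d|\operatorname{Im}z|$. Its Riesz measure dominates $n^{-1}\sum_{\lambda\in\Lambda_n}\delta_{\lambda/n}$.

We use the following compactness theorem [20, Thm. 4.1.9]. Consider subharmonic functions $v_n$ on $\mathbb C$ that are locally uniformly bounded above. Either they tend to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $v$. Along that subsequence, $\limsup\sup_Jv_n\le\sup_Jv$ for every compact $J$.

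Apply this along a subsequence that realizes the upper limit in (a). The first alternative gives the claim. In the second, $v\in\mathcal V(p,d)$, and upper semicontinuity gives

$$\limsup\frac{\log V_n}{2n}=\limsup v_n(t_n/n)\le v(x)\le-\pi u[p;d](x).$$

**Part (b).** Translate so that $t=0$. Let $u$ and $\rho$ correspond to $(p,d')$. By (13), $u(x+i)\le u(x)+d'\le1$. Since $P_1(y)\le(1+|x|)^2P_1(x-y)$, we obtain

$$u(i)\le(1+L)^2 .\tag{14}$$

We now replace $\rho$ by a finite set of zeros of $\cos(\pi d'z)$. Put $M(y)=\int_{-\infty}^y\rho$. On each cell $[j/d',(j+1)/d']$, the function $M$ increases by at most one. Let $Z$ contain the midpoint of each cell across which $\lfloor M\rfloor$ increases. Then $Z$ is a finite set of zeros of $\cos(\pi d'z)$, and its counting function is within $2$ of $M$. Define

$$\Psi(z)=\frac{\prod_{\lambda\in\Lambda}(z-\lambda)}{\prod_{\zeta\in Z}(z-\zeta)} .$$

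By (7),

$$\log|\Psi(z)|+\pi u(z)=\int\log|z-y|\,dA(y),$$

where

$$A(y)=\#\big(\Lambda\cap(-\infty,y]\big)-\int_{-\infty}^yp+M(y)-\#\big(Z\cap(-\infty,y]\big),\qquad|A|\le L+2 .$$

For real $s\ne0$, consider the function $y\mapsto\log|s+i-y|-\log|i-y|$. It vanishes at $\pm\infty$, has at most two critical points, and is bounded in modulus by $\log(1+|s|)$. Its total variation is therefore at most $4\log(1+|s|)$. Integration by parts and $u\ge0$ give

$$|\Psi(s+i)|\le|\Psi(i)|\exp\big(\pi u(i)\big)(1+|s|)^{4L+8}.\tag{15}$$

Since $\Lambda$ consists of negative integers,

$$\Big|\frac{\Psi(i)}{\Psi(0)}\Big|\le\prod_{j\ge1}(1+j^{-2})^{1/2}<2 .\tag{16}$$

Let $d''=(d+d')/2$, $N=4L+9$ and $b=\pi(d''-d')/N$. Set

$$F(z)=\cos(\pi d'z)\,\frac{\Psi(z)}{\Psi(0)}\Big(\frac{\sin bz}{bz}\Big)^N .$$

This function is entire of exponential type at most $\pi d''$. It vanishes on $\Lambda$, and $F(0)=1$. By (14)–(16), $|F(s+i)|\le C/(1+|s|)$, where $C$ depends only on $L,d,d'$. The Paley–Wiener theorem, applied to $F(\cdot+i)$, gives

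$$F(z)=\int_{-d''/2}^{d''/2}\phi(\xi)\exp(2\pi i\xi z)\,d\xi,\qquad\|\phi\|_2\le C'(L,d,d').$$

Let $f_0>0$ be a lower bound for $f$ on this interval. For the optimal coefficients in (2), Cauchy–Schwarz yields

$$1=F(0)-\sum_\lambda c_\lambda F(\lambda)\le C'\big(V(0|\Lambda)/f_0\big)^{1/2}.$$

So $c=f_0/C'^2$ works. ∎

### C. Proof of Theorem 2

**Convexity.** Compress two $\varepsilon$-reliable plans to lengths $\alpha$ and $1-\alpha$, and concatenate them. Predictability is invariant under translation and dilation, and additional earlier samples only increase the potential. The result is therefore $\varepsilon$-reliable. Thus the mean vectors of $\varepsilon$-reliable plans form a convex set. Convexity of $\mathcal C$ follows once the characterization is proved.

**Achievability.** Run Algorithm 1, using one fixed rule on each step of the plan. Let $\mathcal H_t$ be the history before slot $t$. Given $\mathcal H_t$, the vectors $\tilde h(t)$ and $h(t)$ are independent and identically distributed. In particular, $\tilde h(t)$ has the true unconditional law. Link $e$ is therefore scheduled with probability $p_e(t/T)$, where $p_e\ge r_e+\varepsilon$ is a step function that does not depend on $T$.

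We first show that the sampling frequencies concentrate, whether or not the predictions are accurate. Within one step of the plan, put $Y_t=\mathbf 1\{e\in S(t)\}-p_e$. Let $\psi(h)$ be the probability of scheduling $e$ when the drawn vector is $h$, minus $p_e$. Then $\mathbb E\psi(h(t))=0$, and

$$\mathbb E[Y_t\mid\mathcal H_t]=\mathbb E[\psi(h(t))\mid\mathcal H_t].$$

Hence $\mathbb E[Y_sY_t]=\mathbb E[Y_s\psi(h(t))]$ for $s<t$. For a window $I$ of $n$ slots within the step,

$$\mathbb E\Big(\sum_{t\in I}Y_t\Big)^2\le n+2\sum_{s\in I}\mathbb E\Big|\sum_{t\in I,\ t>s}\psi(h(t))\Big|=o(n^2).$$

The last equality follows from the mean ergodic theorem. It applies because a stationary Gaussian process with a spectral density is ergodic. Thus the rescaled sampling measure of link $e$ converges weakly, in probability, to $p_e(x)\,dx$.

Fix $x\in\Pi_e$ and let $t=\lfloor xT\rfloor$. Apply Theorem 1(a) to the samples before $t$, along almost surely convergent subsequences. It shows that the posterior variance of $h_e(t)$ tends to zero in probability. That variance is at most one, so $\mathbb E|\tilde h_e(t)-h_e(t)|^2\to0$. Since $|h_e(t)|$ has a continuous law, the probability that the draw is good while the channel is bad tends to zero.

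For $x\notin\Pi_e$, the probability that step 2 causes an outage on $e$ is at most $r_e(t/T)$. By bounded convergence and (10), step 2 has outage rate at most $\varepsilon+o(1)$ on each link. Its success rate is then at least $\int r_e-\varepsilon-o(1)$. Step 3 adds at most $\varepsilon/a$ outages per slot. This proves the stated performance and the "if" direction.

**Converse.** Let $\bar r\in\mathcal C$ and $\varepsilon\in(0,1)$. Choose $\eta>0$ such that $2\eta<d_e$ and $d_e/(d_e-2\eta)\le1+\varepsilon$ for all $e$. An integer $L$ and positive numbers $M,\delta$ will be chosen last. Take a scheduler satisfying (3). By repeating it, we may assume that $L$ divides $T$.

*Step 1: a random plan.* Divide the horizon into blocks of $L$ slots. The *state* of a slot consists of $\omega(t)$ and the set of good links. Let $\Delta_j$ be the total variation distance between the empirical law of the states in block $j$ and their true law. By stationarity and ergodicity, $\mathbb E\Delta_j=\Delta(L)$, where $\Delta(L)\to0$ as $L\to\infty$.

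Each realized block defines a rule. Given a state, pick a uniformly random slot of the block with that state, and schedule the links that succeeded in it. If there is no such slot, schedule nothing. In each coordinate, the rate vector of this rule is within $\Delta_j$ of the success frequency in the block.

After rescaling time to $[0,1]$, these rate vectors form a random plan $r$. Let $\hat p_e$ be the step function of the blockwise sampling frequencies. Then

$$\mathbb E\|\hat p_e-r_e\|_1\le\Delta(L)+\delta,\qquad\mathbb E\int r_e\ge\bar r_e-\Delta(L)-\delta .\tag{17}$$

*Step 2: uploads are rare where the potential vanishes.* Define

$$N_e=\big\{x\in[0,1]:u[\hat p_e\mathbf 1_{[0,x]};d_e-\eta](x)=0\big\}.$$

Suppose that a block contains a point $x\in N_e$, and let $t$ be any slot of that block. In unscaled time, the counting function of the samples before $t$ is within $L$ of the distribution function of $\hat p_e\mathbf 1_{[0,x]}$. By Theorem 1(b), the posterior variance of $h_e(t)$ is at least a constant $c=c(L,\eta)>0$.

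A complex Gaussian with variance in $[c,1]$ and mean of modulus at most $M$ has squared modulus below $\gamma_e$ with probability at least some $c'=c'(c,M)>0$. The posterior mean has second moment at most one, so its modulus exceeds $M$ with probability at most $M^{-2}$. The outage bound in (3) now gives

$$\mathbb E\int_{N_e}\hat p_e\le\frac{\delta}{c'}+\frac1{M^2}.\tag{18}$$

*Step 3: transfer to the plan.* For $x\notin N_e$, monotonicity and (6) imply

$$u\big[r_e\mathbf 1_{[0,x]};d_e-2\eta\big](x)+u\big[|\hat p_e-r_e|;\eta\big](x)>0 .$$

If the first term is positive, then $x\in\Pi_e$. This follows from homogeneity and $(1+\varepsilon)r_e\le r_e+\varepsilon$. By (8), the second term is positive on a set of measure at most $\|\hat p_e-r_e\|_1/\eta$. Together with (17) and (18), this gives

$$\mathbb E\int_{[0,1]\setminus\Pi_e}r_e\le\frac\delta{c'}+\frac1{M^2}+\Big(1+\frac1\eta\Big)\big(\Delta(L)+\delta\big).$$

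Choose $L$ and $M$ large, and then $\delta$ small, so that the right side is at most $\varepsilon^2/(2|\mathcal E|)$. By Markov's inequality, the plan is $\varepsilon$-reliable with probability at least $1-\varepsilon/2$. By (17), the conditional mean of $\int r_e$ on this event is at least $\bar r_e-\varepsilon$ for every $e$. The random plan takes finitely many values, so convexity gives one $\varepsilon$-reliable plan with this mean. ∎

### D. Proof of Theorem 3

**The outer bound.** Given an $\varepsilon$-reliable plan, put

$$\Omega_e=\big\{x\in\mathbb R:u[(r_e+\varepsilon)\mathbf 1_{[0,1]};d_e](x)>0\big\},\qquad F(x)=\{e:x\in\Omega_e\}.\tag{19}$$

By monotonicity, $\Pi_e\subseteq\Omega_e$. Hence (10) and (8) give

$$\int_{\Omega_e\cap[0,1]}r_e\ge\int_0^1r_e-\varepsilon\ge d_e|\Omega_e|-2\varepsilon .$$

Let $\theta_F$ be the measure of $\{x\in[0,1]:F(x)=F\}$. Let $r^F$ be the average of $r$ on this set, with the coordinates outside $F$ set to zero. Then (11) holds up to $2\varepsilon$. Theorem 2 and compactness give $\mathcal C\subseteq\mathcal O$.

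For the cases of equality we need two lemmas.

**Lemma 2.** *Let $p_N$ be uniformly bounded sampling densities that converge weak-\* on $(x_0,x)$ to a constant $\bar p>d$. Then $u[p_N;d](x)>0$ for all large $N$.*

*Proof.* Take the disc with diameter $(x_0,x_1)$, where $x_1>x$. Let $G$ be its Green function with pole at $x$. The Poisson–Jensen formula, with $u\ge0$ and $\rho\le d$, gives

$$\liminf_N\ \pi u[p_N;d](x)\ge(\bar p-d)\int_{x_0}^xG-d\int_x^{x_1}G .$$

Rescale the diameter to $(-1,1)$. The pole $\xi$ then tends to $1$ as $x_1\downarrow x$, and $G(y)=\log|(1-\xi y)/(y-\xi)|$.

On $(\xi,1)$ we have $G(y)\le\log\big(2(1-\xi)/(y-\xi)\big)$, so $\int_\xi^1G\le2(1-\xi)$. For fixed $y$, the ratio $G(y)/(1-\xi)$ tends to $(1+y)/(1-y)$, which is not integrable. By Fatou's lemma, $(1-\xi)^{-1}\int_{-1}^\xi G\to\infty$. The lower bound is therefore positive when $x_1$ is close to $x$. ∎

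**Lemma 3.** *Let $F_0\subseteq F_1$, and let $r^0,r^1\in\mathcal P$ be supported on $F_0,F_1$, respectively. Put $\bar r=(1-\vartheta)r^0+\vartheta r^1$, where $\vartheta\in[0,1]$. Suppose that $\bar r_e\ge d_e$ on $F_0$ and $\bar r_e\ge\vartheta d_e$ on $F_1\setminus F_0$. Then $\bar r\in\mathcal C$.*

*Proof.* Fix $\varepsilon>0$. Alternate $r^0$ and $r^1$ with period $1/N$, in proportions $1-\vartheta$ and $\vartheta$.

A link in $F_1\setminus F_0$ has rate at least $d_e$ on each interval where it is used. By Lemma 2, it is predictable throughout the interior of that interval. For $e\in F_0$ and fixed $x>0$, the densities $r_e+\varepsilon$ converge weak-\* on $(0,x)$ to $\bar r_e+\varepsilon>d_e$. Hence $x\in\Pi_e$ for all large $N$. By bounded convergence, the plan is $\varepsilon$-reliable for large $N$. ∎

**Identical clients.** For a nondecreasing submodular function $\psi$ with $\psi(\emptyset)=0$, let

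$$P(\psi)=\{r\ge0:r(J)\le\psi(J)\ \ \forall J\},\qquad r(J)=\sum_{k\in J}r_k .$$

The polymatroid sum theorem states that $P(\psi_1+\psi_2)=P(\psi_1)+P(\psi_2)$ [21, Ch. 44]. Averaging over the sets of ready and good clients gives $\mathcal P=P(J\mapsto\varphi(|J|))$. The function $\varphi$ is nondecreasing and concave, since its increments are $q\Pr(\mathrm{Binomial}(m,q)<B)$.

For the upper bound, take $r=\sum_F\theta_Fr^F$ satisfying (11). Put $\tau_k=\sum_{F\ni k}\theta_F$ and $m=\sum_k\tau_k$. Then $r_k\ge d\tau_k$, and $r(J)\le\varphi(\tau(J))$ by concavity. In particular, $\varphi(m)\ge dm$. Since $\tau_1+\dots+\tau_j\le j\wedge m$,

$$r_1+\dots+r_j\le\min\{\varphi(j\wedge m),\ \varphi(m)-d(m-j)_+\}.$$

Summation by parts bounds the maximum over $\mathcal O$ by the right side of (12).

For the lower bound, fix a feasible $m$, and define

$$R(s)=\min\{\varphi(s),\ \varphi(m)-d(m-s)\},\qquad0\le s\le m .$$

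The function $R$ is concave, and $R(0)=0$. Moreover, $R(s)-ds$ is concave and maximal at $s=m$, so it is nondecreasing. Put

$$\tau_k=k\wedge m-(k-1)\wedge m,\qquad r_k=R(k\wedge m)-R\big((k-1)\wedge m\big).$$

Then $r_k\ge d\tau_k$. Since $R'$ is nonincreasing, $r(J)\le R(\tau(J))\le\varphi(\tau(J))$ for every $J$.

Let $\vartheta=m-\lfloor m\rfloor$, $F_0=\{1,\dots,\lfloor m\rfloor\}$ and $F_1=\{1,\dots,\lceil m\rceil\}$. By linear interpolation,

$$\varphi(\tau(J))=(1-\vartheta)\varphi(|J\cap F_0|)+\vartheta\varphi(|J\cap F_1|).$$

The sum theorem therefore decomposes $r$ as required in Lemma 3, so $r\in\mathcal C$. Its partial sums are $R(j\wedge m)$, which proves (12).

By symmetry, $\mathcal C$ and $\mathcal O$ have the same maximum in every nonnegative direction. Both are compact, convex and closed under lowering coordinates, so they are equal.

**Two links.** Let $q_e$ be the largest rate of link $e$ in $\mathcal P$. If $q_e<d_e$, then (11) excludes link $e$, and Lemma 3 settles the remaining case. So assume $q_e\ge d_e$ for both links.

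Every family of subsets of two links that is closed under taking subsets is a matroid, so $\mathcal P$ is a polymatroid. Its maximal points form a segment, with first coordinate $q_1$ at one end and second coordinate $q_2$ at the other. Raising rates preserves (11). We may thus assume that $r^{\{1,2\}}$ lies on this segment and that $r^{\{e\}}_e=q_e$.

If $r_2^{\{1,2\}}\ge d_2$, apply Lemma 3 to the phases $\{1\}$ and $\{1,2\}$ together, and to the phase $\{2\}$ alone. Convexity completes this case. The case $r_1^{\{1,2\}}\ge d_1$ is symmetric.

Otherwise, $r^{\{1,2\}}$ is a mixture of two points of the segment, one with second coordinate $d_2$ and one with first coordinate $d_1$. Group the first with the phase $\{1\}$ and the second with the phase $\{2\}$. By (11), each group satisfies Lemma 3. ∎

### E. Proof of Theorem 4

**The linear program.** Let $w=(3,2,1)/4$, so that (4) equals $\tfrac23w\cdot r$. Put $\lambda=(\tfrac14,\tfrac12,\tfrac14)$ and $c=w+\lambda=(1,1,\tfrac12)$. Define

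$$H(F)=\max\{c\cdot r:r\in\mathcal P\text{ supported on }F\}-\sum_{e\in F}\lambda_ed_e .$$

The maximum is attained by serving a good link of largest weight $c_e$. This gives the following values.

| $F$ | $\emptyset$ | 1 | 2 | 3 | 12 | 13 | 23 | 123 |
|---|---|---|---|---|---|---|---|---|
| $64H(F)$ | 0 | 25 | 29 | 13 | 30 | 30 | 30 | 29 |

By (11), $w\cdot r\le15/32$ on $\mathcal O$. Equality is attained at

$$\theta^\star=(\theta_{12},\theta_{13},\theta_{23})=\frac{(7,5,5)}{17},$$

$$r^{12}=\big(\tfrac{11}{28},\tfrac{27}{56},0\big),\qquad r^{13}=\big(\tfrac12,0,\tfrac14\big),\qquad r^{23}=\big(0,\tfrac34,\tfrac18\big).$$

So the maximum of (4) over $\mathcal O$ is $5/16$.

**Nearly optimal plans.** Suppose that $\mathcal C$ also attains this value. Then there are $\varepsilon$-reliable plans with $\varepsilon\to0$ and $\liminf\int w\cdot r\ge15/32$. Use the notation (19). Let $u_e,\rho_e$ correspond to $p_e=(r_e+\varepsilon)\mathbf 1_{[0,1]}$. Define the balance $\beta_e=p_e-d_e\mathbf 1_{\Omega_e}$ on $[0,1]$, and put $\ell_e=\int_0^1\beta_e$. By Lemma 1,

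$$\ell_e\ge\int_{\mathbb R\setminus\Omega_e}\rho_e\ge0 .\tag{20}$$

Since $\sum_e\lambda_e=1$, we have the identity

$$\int_0^1w\cdot r=\int_0^1\Big(c\cdot r(x)-\sum_{e\in F(x)}\lambda_ed_e\Big)dx-\sum_e\lambda_e\ell_e+\varepsilon .$$

Deleting the coordinates of $r(x)$ outside $F(x)$ changes $r$ by at most $3\varepsilon$ in $L^1$. After this deletion, the integrand is at most $H(F(x))\le15/32$. Three conclusions follow:

- $\ell_e\to0$ for every $e$.
- $F(x)\in\{12,13,23\}$ outside a set of measure $o(1)$.
- The distance of $r(x)$ from the set of maximizers in $H(F(x))$ tends to zero in $L^1$.

The maximizers for $13$ and $23$ are unique, and those for $12$ have $r_1+r_2=7/8$. Write $\mathbf 1_F$ for the indicator of $\{x:F(x)=F\}$. Then, up to $o(1)$ in $L^1[0,1]$,

$$16\beta_3=\mathbf 1_{13}-\mathbf 1_{23},\qquad32(\beta_1+\beta_2)=2\,\mathbf 1_{13}+5\,\mathbf 1_{23}-5\,\mathbf 1_{12},\qquad1=\mathbf 1_{12}+\mathbf 1_{13}+\mathbf 1_{23}.$$

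For an interval $I$, let $\theta(I)$ list the averages of $\mathbf 1_{12},\mathbf 1_{13},\mathbf 1_{23}$ over $I$. With zero balances, the three linear equations have the unique solution $\theta^\star$. Hence, uniformly over partitions $\mathcal I$ of $[0,1]$ into intervals, up to null sets,

$$\sum_{I\in\mathcal I}|I|\,\|\theta(I)-\theta^\star\|_\infty\le C\sum_e\sum_{I\in\mathcal I}\Big|\int_I\beta_e\Big|+o(1).\tag{21}$$

In particular, $\theta([0,1])\to\theta^\star$.

Now let $\mathcal I$ consist of the maximal dyadic intervals with $\|\theta(I)-\theta^\star\|_\infty>1/17$. By Lebesgue differentiation, they cover almost all of $[0,1]$. The left side of (21) is thus at least $1/17$. We show that the right side tends to zero.

For small $\varepsilon$, each $I\in\mathcal I$ has a dyadic parent $I'$, on which all three frequencies are at least $4/17$. Each link is absent from one of the three sets, so

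$$|I'\setminus\Omega_e|\ge\tfrac8{17}|I|\qquad\forall e .\tag{22}$$

**A surplus near an untracked set is partly lost.** Fix a link and drop its index. For $y\notin\Omega$, divide $u(y+is)$ by $s$ and let $s\downarrow0$. The two formulas in (13) give, for almost every such $y$,

$$\frac1\pi\int\frac{u(x)}{(x-y)^2}\,dx=\rho(y)-p(y)\le\rho(y).$$

For $x\in I$, (22) gives $\int_{I'\setminus\Omega}(x-y)^{-2}\,dy\ge2/(17|I|)$. Integrating over $y\notin\Omega$ and using (20), we obtain

$$\sum_{I\in\mathcal I}\frac1{|I|}\int_Iu\le\frac{17\pi}2\,\ell .\tag{23}$$

Fix $\eta>0$ and a smooth function $0\le\chi\le1$, supported in $(0,1)$, that equals one outside a set of measure $\eta$ in that interval. Let $\chi_I$ be its rescaling to $I$. By (13),

$$\int\chi_I\,(p-\rho)=\lim_{s\downarrow0}\int u\,\frac{\chi_I-P_s*\chi_I}{s}\le\frac{C_\eta}{|I|}\int_Iu .$$

The inequality holds because the quotient is nonpositive outside $I$, and is everywhere at most $2\pi\int|\xi\,\hat\chi_I(\xi)|\,d\xi=C_\eta/|I|$.

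On $[0,1]$ we have $\beta=(p-\rho)+\rho\mathbf 1_{\mathbb R\setminus\Omega}$ and $|p-\rho|\le2$. By (20) and (23),

$$\sum_{I\in\mathcal I}\Big(\int_I\beta\Big)_+\le2\eta+\Big(\frac{17\pi}2C_\eta+1\Big)\ell .$$

Let $\varepsilon\to0$, and then $\eta\to0$. The sum of the positive parts tends to zero. Since $\sum_I\int_I\beta=\ell\ge0$, the sum of the absolute values also tends to zero. This holds for each link and contradicts (21). As $\mathcal C$ is compact, its maximum is strictly below $5/16$. ∎
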